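# Metrisation of costs satisfying the martingale triangle inequality, with applications to moment inequalities and to uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciosmak showed that Kantorovich–Rubinstein duality has a martingale counterpart for costs that satisfy the martingale triangle inequality. We determine how far such costs can be from distances. On $\mathbb R^n$, and on no other open convex set, each of them is a possibly asymmetric distance plus a term that does not affect the choice of an optimal martingale coupling.

On a convex body we compute the worst-case distortion between such a cost and a distance, modulo these terms. It is finite on all compact subsets of the interior exactly when the body is a simplex. For every symmetric convex body $K\subset\mathbb R^n$, the distortion on $rK$ equals $(1+nr)/(1-nr)$ if $r<1/n$ and is infinite otherwise.

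As applications, we find all functions that satisfy the martingale von Bahr–Esseen inequality with constant one, and all moduli of uniform convexity or smoothness for which finite data can always be interpolated.

## 1. Introduction

The purpose of this article is to describe the cost functions that satisfy the martingale triangle inequality. The inequality was introduced by Ciosmak [7], who proved that it allows one to replace the two potentials in the dual problem of martingale optimal transport by a single potential. It holds for every metric. It also holds for the squared Euclidean distance, which is not a metric. This suggests a question which, as far as we know, has not been asked: how much larger than the class of metrics is the class of these costs?

Part of the difference is only apparent. The squared distance has the same integral against all martingale couplings of two given measures, and costs of this kind should be factored out.

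We show that on $\mathbb R^n$ only distances then remain. On a convex body new costs appear. We compute exactly how far from distances they can be, and the answer is expressed in the language of Choquet theory.

We also show that the inequality is necessary for duality with a single potential. The results therefore cover all continuous costs that admit this duality.

### 1.1. General description of the approach

A *cost* on a set $K$ is a function $c\colon K\times K\to\mathbb R$ that vanishes on the diagonal. No regularity is assumed unless stated. A *signed distance* is a cost $d$ such that $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$. A *distance* is a non-negative signed distance. It need not be symmetric and may vanish off the diagonal.

Let $K\subset\mathbb R^n$ be convex, and call a random vector *simple* if it takes finitely many values. A cost satisfies the *martingale triangle inequality* if
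$$
\mathbb E\,c(x,Z)\le c(x,y)+\mathbb E\,c(y,Z)\tag{MTI}
$$
for all $x,y\in K$ and all simple $K$-valued $Z$ with mean $y$. In [7, Definition 5.1] the vector $Z$ takes at most $n+1$ values. This is equivalent, by Lemma 3.1.

A cost $t$ is *null* if there are affine functions $P_x$, $x\in K$, such that
$$
t(x,y)=P_x(y)-P_y(y).
$$
Equivalently, $t(x,y)=\Phi(y)-\Phi(x)+\langle\gamma(x),y-x\rangle$, where $\Phi(x)=-P_x(x)$ and $\gamma(x)=\nabla P_x$. Subject to integrability, the integral of $t$ against any martingale coupling of $\mu$ and $\nu$ is $\int\Phi\,d(\nu-\mu)$. The cost $|x-y|^2$ is null.

Throughout we write
$$
g_{xy}=c(x,\cdot)-c(y,\cdot),
$$
so that $g_{xy}(y)=c(x,y)$ and $g_{xz}=g_{xy}+g_{yz}$. Then (MTI) says that $g_{xy}$ touches its concave envelope $\hat g_{xy}$ at $y$. For each $w$, the numbers $\hat g_{xy}(w)$ form a signed distance, and this signed distance depends concavely on $w$. On the whole space the dependence on $w$ is removed by a Liouville argument. On a convex body it is controlled by choosing representing measures affinely.

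### 1.2. Costs on the whole space

In Theorem 3.3 we prove that a cost on $\mathbb R^n$ satisfies (MTI) if and only if
$$
c(x,y)=d(x,y)+\langle\gamma(x),y-x\rangle
$$
for a signed distance $d$ and a map $\gamma\colon\mathbb R^n\to\mathbb R^n$. In every dimension it suffices to test (MTI) on vectors with three values. The representation fails on every other open convex set.

### 1.3. Costs on convex bodies

Let $L\subset K$ be convex bodies. We say that $c$ is metrisable on $L$ with distortion $D$ if $d\le c-t\le Dd$ on $L\times L$, for a distance $d$ and a null cost $t$.

Our main result is Theorem 4.2. It states that all continuous costs on $K$ satisfying (MTI) have this property if and only if there is an affine map $w\mapsto p_w$, from $L$ to probability measures on $K$, such that
$$
\int_K z\,dp_w(z)=w\quad\text{and}\quad p_w\le Dp_{w'}\qquad\text{for all }w,w'\in L.
$$
Corollary 4.5 evaluates the optimal $D$ for symmetric bodies, and Corollary 4.6 characterises simplices.

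The link between simplices and affine selections is classical; see Lazar [10], and see [17] for local selections. To obtain an affine map from a merely Lipschitz one we use a linearisation in the spirit of Lindenstrauss [12]. Borsoni [6] has recently characterised simplices by a different triangle inequality, for convex roof extensions of distances.

### 1.4. Kantorovich–Rubinstein duality

Duality with a single potential was obtained for the cost $|x-y|$ by Ghoussoub, Kim and Lim [8, Remark 3.3], and under (MTI) in [7, Theorem 5.3]. For the cost $|x-y|$ it is also known that optimal martingale couplings do not move the mass common to both marginals [5], [11]. Theorem 5.1 shows that (MTI) is equivalent to the duality, and also to the existence of optimal couplings with this property.

### 1.5. Moment inequalities

Von Bahr and Esseen [3] studied the inequality
$$
\mathbb E\,\phi(M_N)\le C\sum_{k=1}^N\mathbb E\,\phi(M_k-M_{k-1})
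$$
for martingales and power functions $\phi$. Pinelis [14] found the best constant for even $C^1$ functions on $\mathbb R$ whose derivative is non-decreasing and concave on $[0,\infty)$. In this class it exceeds one unless $\phi$ is quadratic.

In Theorem 7.1 we treat arbitrary $\phi\colon\mathbb R^n\to\mathbb R$ with $\phi(0)=0$. The inequality holds with $C=1$ exactly when $\phi$ is a quadratic form plus a subadditive function. The same is true for independent summands, under a growth condition whose exponent is sharp. The superquadratic functions of [1] are defined by a related condition, imposed only on a half-line, and do not have this rigidity.

### 1.6. Uniformly convex and uniformly smooth functions

Uniform convexity and smoothness, in the form used in [7], are inequalities between values and subgradients at pairs of points. One may ask whether finite data that satisfy such an inequality always come from a function that satisfies it. Rubbens and Hendrickx [15, Tables 1 and 2] gave counterexamples for power moduli.

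Theorem 8.1 shows that this extension property is equivalent to (MTI). Corollary 8.2 then settles the question for all moduli and all norms on $\mathbb R^n$.

### 1.7. Brownian transport

The Liouville argument applies to general cones of functions. For superharmonic functions it concerns transport by stopped Brownian motion, as studied in [9]. Theorem 9.1 shows that the corresponding inequality reduces to the ordinary triangle inequality in $\mathbb R^2$, but not in $\mathbb R^n$ for $n\ge3$.

### 1.8. Further research

At the critical radius $r=1/n$ we show that the distortions are unbounded. We do not decide whether a single cost fails to be metrisable there. It would also be of interest to find a counterpart of Theorem 4.2 for Brownian transport in transient domains.

### Outline of the article

In Section 2 we treat general cones of functions; see Theorem 2.1.

In Section 3 we classify the costs on $\mathbb R^n$; see Theorem 3.3.

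In Section 4 we prove the metrisation theorem; see Theorem 4.2.

In Section 5 we show that (MTI) is necessary for duality; see Theorem 5.1.

In Section 6 we characterise null costs by their behaviour near the diagonal; see Theorem 6.1.

Sections 7, 8 and 9 contain the applications; see Theorems 7.1, 8.1 and 9.1.

## 2. Triangle inequality for a cone of functions

Let $\Omega\subset\mathbb R^n$ be a non-empty connected open set. Let $\mathcal S$ be a convex cone of functions $\Omega\to(-\infty,\infty]$ that contains the real constants. Denote by $\mathcal H$ the space of real-valued $h$ with $h,-h\in\mathcal S$.

We say that a cost $c$ on $\Omega$ satisfies the *$\mathcal S$-triangle inequality* if for all $x,y\in\Omega$ there is $s_{xy}\in\mathcal S$ such that $g_{xy}\le s_{xy}$ and $s_{xy}(y)=c(x,y)$.

Consider representations
$$
c(x,y)=d(x,y)+h_x(y)-h_x(x),\qquad h_x\in\mathcal H,\quad d\text{ a signed distance}.\tag{2.1}
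$$
Given $c$ and any family $(h_x)$, the formula defines a cost $d$, and $d(x,\cdot)-d(y,\cdot)$ differs from $g_{xy}-h_x+h_y$ by a constant. Hence $d$ is a signed distance if and only if
$$
g_{xy}-h_x+h_y\ \text{ attains its maximum at }y,\quad\text{for all }x,y\in\Omega.\tag{2.2}
$$
In particular, costs of the form (2.1) satisfy the $\mathcal S$-triangle inequality.

**Theorem 2.1.**

i) *Suppose that every non-negative function in $\mathcal S$ is a real constant. Then every cost that satisfies the $\mathcal S$-triangle inequality has the form (2.1).*

ii) *Suppose that $\mathcal S$ is stable under minima and contains a continuous, real-valued, non-negative, non-constant function. Suppose also that every function in $\mathcal H$ with a local maximum is constant. Then some bounded continuous cost satisfies the $\mathcal S$-triangle inequality and does not have the form (2.1).*

*Proof.* i) Fix $o\in\Omega$ and put $h_x=s_{xo}$. We have $s_{xo}+s_{ox}\ge g_{xo}+g_{ox}=0$, so this sum is a real constant. Thus $h_x\in\mathcal H$, and $s_{ox}$ differs from $-h_x$ by a constant.

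Likewise $s_{ox}+s_{xy}+s_{yo}$ is non-negative, hence constant. So $s_{xy}$ differs from $h_x-h_y$ by a constant. Since $g_{xy}-s_{xy}$ attains its maximum at $y$, we obtain (2.2).

ii) Truncating the given function at an intermediate level, we obtain a bounded, continuous, non-negative $\psi\in\mathcal S$ that is constant on some ball but not on $\Omega$. Let $A\subset\Omega$ be a union of two small open balls, not dense in $\Omega$, such that $\psi$ is constant on the first ball but not on $A$. Put
$$
\chi=\min\{\operatorname{dist}(\cdot,A),1\},\qquad c(x,y)=\psi(y)\,|\chi(x)-\chi(y)|.
$$
The $\mathcal S$-triangle inequality holds with $s_{xy}=|\chi(x)-\chi(y)|\,\psi$.

Suppose that (2.2) holds. If $x,y\in A$, then $g_{xy}=0$, so $h_y-h_x$ has a maximum and is constant. Now fix $y_0\in A$ and $x$ with $\chi(x)>0$. For $y\in A$ we have $g_{xy}=\chi(x)\psi$ on $A$. By (2.2), the function $\chi(x)\psi-h_x+h_{y_0}$ attains its maximum over $A$ at every $y\in A$. It is therefore constant on $A$.

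It follows that $h_x-h_{y_0}$ is constant on the first ball, hence on $\Omega$. Thus $\psi$ is constant on $A$, a contradiction. ∎

## 3. Martingale triangle inequality

For a convex set $K$ and $g\colon K\to\mathbb R$, let $\hat g(w)$ be the supremum of $\mathbb E\,g(Z)$ over simple $K$-valued $Z$ with mean $w$. The map $g\mapsto\hat g(w)$ is sublinear, and (MTI) reads $\hat g_{xy}(y)=g_{xy}(y)$. We recall some standard facts; cf. [7, Theorems 3.1 and 4.3].

**Lemma 3.1.** *Let $K$ have dimension $m$.*

i) *The function $\hat g$ is concave. In its definition it suffices to use vectors with at most $m+1$ values.*

ii) *If $y$ is in the relative interior of $K$ and $\hat g(y)=g(y)$, then $\hat g$ has an affine majorant equal to $g(y)$ at $y$.*

iii) *If $K$ is compact and $g$ is continuous, then $\int g\,dq\le\hat g(w)$ for every Borel probability measure $q$ on $K$ with barycentre $w$.*

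*Proof.* Concavity follows by mixing laws. The laws on a given finite set with a given mean form a polytope whose vertices have affinely independent supports. This proves i).

In ii), the concave function $\hat g\ge g$ is finite at a point of the relative interior. Hence it is finite everywhere and has a supergradient at $y$.

In iii), the convex hull of the graph of $g$ is compact, so it contains the point $(w,\int g\,dq)$. ∎

Thus, on an open convex set $K$, (MTI) is equivalent to the existence of vectors $\gamma_{xy}$ such that
$$
g_{xy}(z)\le c(x,y)+\langle\gamma_{xy},z-y\rangle\qquad\text{for all }x,y,z\in K.\tag{3.1}
$$
If $\bar B(y,r)\subset K$, then testing (3.1) in the direction $-\gamma_{xy}$ gives $r|\gamma_{xy}|\le2\sup_{\bar B(y,r)}|g_{xy}|$. Hence, for continuous $c$,
$$
\gamma_{xy}\to0\quad\text{as }y\to x.\tag{3.2}
$$

**Proposition 3.2.** *Let $c$ be a cost on an open convex set $K$, or a bounded cost on a convex body $K$. Then $c$ satisfies (MTI) if and only if $c(x,y)=d_y(x,y)$ for a family $(d_w)_{w\in K}$ of signed distances such that each function $w\mapsto d_w(x,y)$ is concave.*

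*Proof.* If (MTI) holds, put $d_w(x,y)=\hat g_{xy}(w)$. This is finite by Lemma 3.1 ii) or by boundedness. The triangle inequality follows from sublinearity. Conversely, if $Z$ has mean $y$, then
$$
\mathbb E\,d_Z(x,Z)\le\mathbb E\,d_Z(x,y)+\mathbb E\,d_Z(y,Z)\le d_y(x,y)+\mathbb E\,d_Z(y,Z).\qquad∎
$$

**Theorem 3.3.** *For a cost $c$ on $\mathbb R^n$ the following conditions are equivalent:*

i) *$c$ satisfies (MTI);*

ii) *$c$ satisfies (MTI) for all $Z$ with at most three values;*

iii) *$c(x,y)=d(x,y)+\langle\gamma(x),y-x\rangle$ for a signed distance $d$ and a map $\gamma\colon\mathbb R^n\to\mathbb R^n$;*

iv) *$c$ is the sum of a distance and a null cost.*

*In iii), $\gamma$ is unique up to an additive constant, and $\gamma$ and $d$ are continuous if $c$ is.*

*On every non-empty open convex set $K\ne\mathbb R^n$ there is a bounded continuous cost that satisfies i) but not iv).*

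*Proof.* On an open convex set, (MTI) is the $\mathcal S$-triangle inequality for the cone of real concave functions. Here $\mathcal H$ consists of the affine functions. Non-negative concave functions on $\mathbb R^n$ are constant, so Theorem 2.1 shows that i) and iii) are equivalent.

If $d$ is a signed distance, then so is $d(x,y)+\Phi(y)-\Phi(x)$ for any $\Phi$. It is non-negative when $\Phi=d(\cdot,o)$ for a fixed point $o$. Thus iii) and iv) are equivalent, on any convex set. An open convex set $K\ne\mathbb R^n$ carries a non-constant non-negative affine function. The last assertion therefore follows from Theorem 2.1 ii).

Under iii), the function $g_{xy}-\langle\gamma(x)-\gamma(y),\cdot\rangle$ attains its maximum at $y$ and its minimum at $x$. It is thus bounded, which determines $\gamma(x)-\gamma(y)$. Moreover, (3.1) holds with $\gamma_{xy}=\gamma(x)-\gamma(y)$, so the continuity statement follows from (3.2).

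It remains to deduce i) from ii). By Lemma 3.1 i) we may assume that $n\ge3$. Fix $x\ne y$ and let $g=g_{xy}$. By Lemma 3.1, on every affine plane $\Pi\ni y$ the function $g$ has an affine majorant $\ell_\Pi$ with $\ell_\Pi(y)=g(y)$. Since $-g=g_{yx}$, it also has an affine minorant on every plane through $x$.

If $\Pi$ contains both points, the majorant and the minorant differ by a constant, so $\ell_\Pi-g$ is bounded on $\Pi$. Every line through $y$ lies in such a plane. Hence
$$
G(v)=\lim_{\lambda\to\infty}\frac{g(y+\lambda v)}{\lambda}
$$
exists for all $v$, is odd, and satisfies $g(y+v)\le g(y)+G(v)$.

For an arbitrary plane $\Pi\ni y$, the function $G$ is majorised on $\Pi-y$ by the linear part of $\ell_\Pi$. Being odd, it equals that linear part. So $G$ is linear on every two-dimensional subspace, hence linear. This gives (3.1). ∎

**Remark 3.4.** Two values do not suffice when $n\ge2$. Let $G$ be odd, homogeneous of degree one, smooth off the origin and not linear. Let $\chi$ be a non-constant continuous function, so small that each $|\cdot|+\chi(x)G$ is sublinear. Put $c(x,y)=|y-x|+\chi(x)G(y-x)$. Then
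$$
g_{xy}(z)\le c(x,y)+(\chi(x)-\chi(y))\,G(z-y).
$$
This gives (MTI) for two-valued $Z$, because $G$ is linear on lines through the origin. However, $g_{xy}(\lambda v)/\lambda\to(\chi(x)-\chi(y))G(v)$, so iii) fails.

## 4. Metrisation on convex bodies

In this section $L\subset K$ are convex bodies in $\mathbb R^n$, that is, compact convex sets with non-empty interiors, and $1\le D<\infty$.

**Definition 4.1.** A cost $c$ on $K$ is *metrisable on $L$ with distortion $D$* if there are a null cost $t$ and a distance $d$ on $L$ such that
$$
d\le c-t\le Dd\quad\text{on }L\times L.\tag{4.1}
$$
An *affine representation of $L$ in $K$* is an affine map $w\mapsto p_w$, from $L$ to the Borel probability measures on $K$, such that $p_w$ has barycentre $w$.

**Theorem 4.2.** *The following conditions are equivalent:*

i) *there is an affine representation of $L$ in $K$ with $p_w\le Dp_{w'}$ for all $w,w'\in L$;*

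ii) *every continuous cost on $K$ that satisfies (MTI) is metrisable on $L$ with distortion $D$, with $t$ and $d$ continuous;*

iii) *every Lipschitz cost on $K$ that satisfies (MTI) is metrisable on $L$ with distortion $D$.*

*Moreover, if $L$ has no affine representation in $K$, then some Lipschitz cost on $K$ satisfies (MTI) and is not metrisable on $L$ with any distortion.*

We shall test iii) on costs that vanish on certain sets, chosen so that the null cost in (4.1) must vanish there too. Call a non-empty open set $A$ *$D$-rigid* if, for any null cost $t$ and distance $d$ on $A$, the inequalities $d\le-t\le Dd$ force $d=t=0$.

**Lemma 4.3.** *For every $m\ge1$ there are $D$-rigid sets $A_1,\dots,A_m\subset L$, with pairwise disjoint closures, such that each point of $\partial L$ lies within $1/m$ of each $A_j$. If $n\ge2$, they can be chosen independently of $D$.*

*Proof.* Suppose that $d\le-t\le Dd$ on $A\times A$. Put $\rho(x,y)=d(x,y)+d(y,x)$. With $\gamma(x)=\nabla P_x$ we have
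$$
-t(x,y)-t(y,x)=\langle\gamma(y)-\gamma(x),y-x\rangle.
$$
Let $x_0,\dots,x_N\in A$ be an arithmetic progression with $N>D$. The sum of these expressions over consecutive pairs telescopes, so
$$
\sum_{k=1}^N\rho(x_{k-1},x_k)\le\frac1N\langle\gamma(x_N)-\gamma(x_0),x_N-x_0\rangle\le\frac DN\rho(x_0,x_N)\le\frac DN\sum_{k=1}^N\rho(x_{k-1},x_k).
$$
Hence $\rho$ vanishes between any two terms of the progression. In particular, $\rho(a,b)=0$ whenever $[a,b]\subset A$. Thus connected open sets are $D$-rigid for every $D$.

If $n\ge2$, place the origin in the interior of $L$ and take $A_j=\bigcup_{\lambda\in I_j}\lambda\,\partial L$. Here $I_1,\dots,I_m\subset(0,1)$ are open intervals close to $1$, with disjoint closures. These shells are open and connected.

If $n=1$, write $L=[\alpha,\beta]$. Choose $N>D$ such that $h=(\beta-\alpha)/(N+1)<1/m$. Take open intervals $I_j$ whose closures are disjoint and lie in $(\alpha,\alpha+h)$, and put $A_j=\bigcup_{k=0}^N(I_j+kh)$. A progression with step $h$ meets all components of $A_j$, so $A_j$ is $D$-rigid. ∎

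Now fix a finite set $F\subset\mathbb R^n$ such that
$$
K\subset\operatorname{int}\operatorname{conv}(F\setminus\{z\})\quad\text{for every }z\in F.\tag{4.2}
$$
Such sets exist in every neighbourhood of $K$. One takes the vertices of two polytopes that contain $K$ in their interiors and have no common vertex.

For $u\in\mathbb R^F$ and $w\in\operatorname{conv}F$, let $\hat u(w)$ be the maximum of $\int u\,dq$ over probability measures $q$ on $F$ with barycentre $w$. This is sublinear in $u$ and concave in $w$, and $|\hat u-\hat v|\le\|u-v\|_\infty$. By concavity and (4.2), $\hat u$ is Lipschitz on $K$ with constant at most $C\|u\|_\infty$, where $C$ depends only on $K$ and $F$.

**Lemma 4.4.** *Suppose that condition iii) of Theorem 4.2 holds. Then there are affine functions $P_u$, $u\in\mathbb R^F$, such that the functions $\psi_{uv}=\widehat{u-v}-P_u+P_v$ satisfy*
$$
\psi_{uv}\ge0\quad\text{on }L,\tag{4.3}
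$$
$$
\psi_{uv}(w)\le D\,\psi_{uv}(w')\quad\text{for }w\in\partial L,\ w'\in L.\tag{4.4}
$$
*If $n\ge2$ and iii) holds only with a distortion that depends on the cost, then there are affine functions $P_u$ that satisfy (4.3).*

*Proof.* Enumerate $\mathbb Q^F$ as $u_1=0,u_2,\dots$. Fix $m$ and take the sets of Lemma 4.3. Their closures are disjoint, so there is a Lipschitz map $U\colon K\to\mathbb R^F$ equal to $u_j$ on $A_j$ for $j\le m$. Put
$$
c(x,y)=\widehat{U(x)-U(y)}\,(y).
$$
This cost is Lipschitz, and it satisfies (MTI) by Proposition 3.2. Take $d$ and $t(x,y)=P_x(y)-P_y(y)$ as in (4.1).

On $A_j\times A_j$ we have $c=0$, so $d=t=0$ there by rigidity. By the triangle inequality, $d$ has a constant value $d_{ij}\ge0$ on $A_i\times A_j$. Since $t=0$ on $A_j\times A_j$, the affine functions $P_x$, $x\in A_j$, agree on the open set $A_j$. They are therefore all equal to one function $P^m_j$. Subtracting $P_1^m$ from every $P_x$ does not change $t$, so we may assume that $P^m_1=0$.

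Let $\psi^m_{ij}=\widehat{u_i-u_j}-P^m_i+P^m_j$. Then (4.1) gives
$$
d_{ij}\le\psi^m_{ij}\le Dd_{ij}\quad\text{on }A_j.
$$
As $\psi_{ij}^m$ is concave and continuous, the lower bound extends to the closed convex hull of $A_j$. On the unit sphere, the support function of $A_j$ is at least that of $L$ minus $1/m$. So this hull contains $L_m=\{w:\bar B(w,1/m)\subset L\}$. Hence
$$
\psi^m_{ij}(w')\ge0\quad\text{and}\quad\psi^m_{ij}(w)\le D\,\psi^m_{ij}(w')\qquad\text{for }w\in A_j,\ w'\in L_m.\tag{4.5}
$$

The first inequality, for the pairs $(i,1)$ and $(1,i)$, gives $|P^m_i|\le\|u_i\|_\infty$ on $L_m$. For large $m$ the sets $L_m$ contain a fixed ball. Along a diagonal subsequence, each $P^m_i$ therefore converges uniformly on $K$ to an affine function $P_{u_i}$.

Every $w\in\partial L$ is a limit of points of the sets $A_j$ as $m\to\infty$. Thus (4.5) yields (4.3) and (4.4) for rational $u,v$, first for $w'\in\operatorname{int}L$ and then, by continuity, for $w'\in L$. By (4.3),
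$$
|P_u-P_v|\le\|u-v\|_\infty\quad\text{on }L.\tag{4.6}
$$
So $u\mapsto P_u$ extends continuously to $\mathbb R^F$, and both inequalities persist.

If $n\ge2$, the sets $A_j$, and hence the cost $c$, do not depend on $D$. Neither does the first inequality in (4.5). This proves the last assertion. ∎

*Proof of Theorem 4.2.* Assume i). For continuous $g\colon K\to\mathbb R$ and $w\in L$ put
$$
\psi_g(w)=\hat g(w)-\int_Kg\,dp_w.
$$
This is sublinear in $g$, and $0\le\psi_g\le2\|g\|_\infty$ by Lemma 3.1 iii).

Let $w,w'\in L$ and let $q$ be a probability measure on $K$ with barycentre $w$. Since $p_w\le Dp_{w'}$, the measure
$$
q'=p_{w'}+\frac{q-p_w}{D}
$$
is a probability measure, and its barycentre is $w'$. Thus $\psi_g(w')\ge D^{-1}\int g\,d(q-p_w)$. Taking the supremum over $q$ gives
$$
\psi_g(w)\le D\,\psi_g(w').\tag{4.7}
$$

Let $c$ be continuous and satisfy (MTI). Put
$$
P_x(w)=\int_Kc(x,\cdot)\,dp_w,\qquad d(x,y)=\frac1D\sup_{w\in L}\psi_{g_{xy}}(w).
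$$
The functions $P_x$ are affine and depend continuously on $x$, so they define a continuous null cost $t$. By sublinearity $d$ is a distance. It is continuous, because $d(x,y)\le2\|g_{xy}\|_\infty$. By (MTI),
$$
\psi_{g_{xy}}(y)=c(x,y)-P_x(y)+P_y(y)=c(x,y)-t(x,y).
$$
Now (4.7) gives (4.1). This proves ii), which clearly implies iii).

Assume iii) and take the functions $P_u$ of Lemma 4.4. By (4.6), $u\mapsto P_u$ is a Lipschitz map between finite-dimensional spaces. By Rademacher's theorem it has a differential $\Lambda$ at some point $v$.

Apply (4.3) and (4.4) to the pair $(v+\varepsilon u,v)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. We find that, for every $u$, the function $\hat u-\Lambda u$ satisfies the same two inequalities.

For $z\in F$ let $\lambda_z=\Lambda\mathbf 1_{\{z\}}$, an affine function. If $u=-\mathbf 1_{\{z\}}$, then $\hat u=0$ on $K$ by (4.2), so $\hat u-\Lambda u=\lambda_z$. Hence $\lambda_z\ge0$ on $L$, and $\lambda_z(w)\le D\lambda_z(w')$ for $w\in\partial L$ and $w'\in L$. As $\lambda_z$ is affine, this holds for all $w\in L$.

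Let $a$ be affine. Taking $u=\pm a|_F$, for which $\hat u=\pm a$, we obtain $\pm(a-\Lambda(a|_F))\ge0$ on $L$. That is,
$$
\sum_{z\in F}a(z)\lambda_z=a.
$$
Therefore $p_w=\sum_{z\in F}\lambda_z(w)\delta_z$ is an affine representation of $L$ in $\operatorname{conv}F$, with $p_w\le Dp_{w'}$.

Finally, let $F$ run through sets contained in shrinking neighbourhoods of $K$. Pass to a subsequence along which $p_w$ converges weakly at $n+1$ affinely independent points $w\in L$. As the maps are affine, $p_w$ then converges at every $w\in L$. The limit is as required in i).

For the last assertion, suppose that every Lipschitz cost satisfying (MTI) is metrisable on $L$ with some distortion. If $n\ge2$, the same argument, using (4.3) alone, produces an affine representation of $L$ in $K$. If $n=1$, one always exists, with measures supported on the endpoints of $K$. ∎

For symmetric bodies, condition i) is decided by the classical trace argument that computes the nuclear norm of the identity.

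**Corollary 4.5.** *Let $K=-K$ and $0<r\le1$. All continuous costs on $K$ that satisfy (MTI) are metrisable on $rK$ with distortion $D$ if and only if*
$$
r<\frac1n\quad\text{and}\quad D\ge\frac{1+nr}{1-nr}.
$$
*If $r>1/n$, then some Lipschitz cost on $K$ satisfies (MTI) and is not metrisable on $rK$ with any distortion.*

*Proof.* By Auerbach's lemma there is a basis $e_1,\dots,e_n\in K$ whose dual basis satisfies $|e_i^*|\le1$ on $K$. For $r<1/n$ put
$$
p_w=\frac1{2n}\sum_{i=1}^n\Big((1+ne_i^*(w))\,\delta_{e_i}+(1-ne_i^*(w))\,\delta_{-e_i}\Big).
$$
This is an affine representation of $rK$ in $K$, and $p_w\le\frac{1+nr}{1-nr}\,p_{w'}$.

Conversely, let $(p_w)$ be any affine representation of $rK$ in $K$. As $p_w+p_{-w}=2p_0$, we may write $p_w=(1+\langle\xi,w\rangle)\,p_0$ for a bounded Borel map $\xi\colon K\to\mathbb R^n$. Let $\theta$ be the $p_0$-essential supremum of $z\mapsto\max_{w\in rK}\langle\xi(z),w\rangle$.

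Positivity of $p_w$, for a countable dense set of $w$, gives $\theta\le1$. In the same way, the inequalities $p_w\le Dp_{-w}$, if they hold, give $1+\theta\le D(1-\theta)$.

The barycentre condition says that $\int\langle\xi(z),w\rangle z\,dp_0(z)=w$. Taking the trace, we get
$$
n=\int_K\langle\xi(z),z\rangle\,dp_0(z)\le\frac\theta r.
$$
Thus $nr\le1$ for every affine representation, and $1+nr\le D(1-nr)$ under condition i). Theorem 4.2 completes the proof. ∎

**Corollary 4.6.** *A convex body $K$ is a simplex if and only if every continuous cost on $K$ that satisfies (MTI) is metrisable, with some distortion, on every convex body $L\subset\operatorname{int}K$. In that case the distortion can be chosen independently of the cost.*

*Proof.* If $K$ is a simplex, its barycentric coordinates give an affine representation. They are bounded away from zero on $L$, so condition i) of Theorem 4.2 holds for some $D$.

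Conversely, by Theorem 4.2, every $L\subset\operatorname{int}K$ has an affine representation in $K$. Exhausting $\operatorname{int}K$ and taking weak limits as above, we obtain one on $\operatorname{int}K$. It takes values in a finite-dimensional space of measures, so it extends to $K$ by continuity.

At an extreme point $w$ of $K$ we must have $p_w=\delta_w$. Distinct Dirac measures are linearly independent. Hence the extreme points of $K$ are affinely independent, and $K$ is a simplex. ∎

**Remark 4.7.** Let $K$ be any convex body. Applying Corollary 4.5 to a ball in $K$, we see that every interior point has neighbourhoods on which the distortion is arbitrarily close to one. Distortion one is never possible for all costs, since condition i) fails for $D=1$.

## 5. Kantorovich–Rubinstein duality

Let $c$ be a continuous cost on a convex body $K$. Finite Borel measures $\mu,\nu$ on $K$ in convex order admit a martingale coupling, by Strassen's theorem [16]. Let $V(\mu,\nu)$ be the least integral of $c$ against such a coupling.

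We use the standard duality theorem [4], [18]. It states that $V(\mu,\nu)$ is the supremum of $\int u\,d\mu-\int v\,d\nu$ over continuous $u,v,\gamma$ such that
$$
u(x)-v(y)+\langle\gamma(x),y-x\rangle\le c(x,y)\quad\text{for all }x,y\in K.\tag{5.1}
$$
Let $\mathcal B$ be the set of continuous $f\colon K\to\mathbb R$ such that $f(y)-\mathbb Ef(Z)\le\mathbb E\,c(y,Z)$ whenever $Z$ is simple, $K$-valued and has mean $y$.

**Theorem 5.1.** *The following conditions are equivalent:*

i) *$c$ satisfies (MTI);*

ii) *$V(\mu,\nu)=\sup_{f\in\mathcal B}\int f\,d(\mu-\nu)$ for all $\mu,\nu$ in convex order;*

iii) *all $\mu,\nu$ in convex order have an optimal martingale coupling that leaves $\mu\wedge\nu$ in place;*

iv) *$V(\mu,\lambda)\le V(\mu,\nu)+V(\nu,\lambda)$ whenever $\mu,\nu,\lambda$ increase in convex order.*

*Proof.* That i) implies ii) is the content of [7, Theorem 5.3]; we include a short argument. By Lemma 3.1 iii), the supremum in ii) is at most $V(\mu,\nu)$. Given (5.1), put
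$$
f(y)=\max_{x\in K}\big(u(x)+\langle\gamma(x),y-x\rangle-c(x,y)\big).
$$
Then $f$ is continuous and $u\le f\le v$. By (MTI), each function under the maximum belongs to $\mathcal B$, and hence so does $f$. This proves ii).

Assume ii), so that $V(\mu,\nu)$ depends only on $\nu-\mu$. Let $\eta=\mu\wedge\nu$. Adding the identity coupling of $\eta$ to an optimal coupling of $\mu-\eta$ and $\nu-\eta$ proves iii).

Condition iii) gives $V(\mu,\nu)=V(\mu-\eta,\nu-\eta)$, so $V$ again depends only on the difference. Martingale couplings can be added, whence
$$
V(\mu,\lambda)=V(\mu+\nu,\nu+\lambda)\le V(\mu,\nu)+V(\nu,\lambda).
$$

Assume iv). Let $x\in\operatorname{int}K$, and let $Z$ be simple with law $q$ and mean $y$. Write $x=\varepsilon y+(1-\varepsilon)y'$ with $y'\in K$ and $\varepsilon\in(0,1)$. Put $\nu=\varepsilon\delta_y+(1-\varepsilon)\delta_{y'}$ and $\lambda=\varepsilon q+(1-\varepsilon)\delta_{y'}$. Then
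$$
\varepsilon\big(\mathbb E\,c(x,Z)-c(x,y)\big)=V(\delta_x,\lambda)-V(\delta_x,\nu)\le V(\nu,\lambda)\le\varepsilon\,\mathbb E\,c(y,Z).
$$
By continuity, (MTI) holds for all $x\in K$. ∎

## 6. Behaviour near the diagonal

A distance that is $o(|x-y|)$ near the diagonal of an open convex set vanishes identically. The following is the martingale counterpart of this fact.

**Theorem 6.1.** *Let $c$ be a continuous cost that satisfies (MTI) on an open convex set $K$. Then $c$ is null if and only if*
$$
\limsup_{y\to x}\frac{c(x,y)+c(y,x)}{|x-y|}\le0\quad\text{for every }x\in K.\tag{6.1}
$$

*Proof.* If $c$ is null, then $g_{xy}$ is affine with gradient $\gamma_{xy}$, and $c(x,y)+c(y,x)=\langle\gamma_{xy},y-x\rangle$. So (6.1) follows from (3.2).

Conversely, put $\rho_w(x,y)=\hat g_{xy}(w)+\hat g_{yx}(w)$. This is a symmetric distance for each $w$, and it is concave in $w$. By (3.1),
$$
\rho_x(x,y)\le c(x,y)+c(y,x)+|\gamma_{xy}|\,|x-y|.
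$$
By (3.2) and (6.1), we get $\rho_x(x,y)=o(|x-y|)$ as $y\to x$.

Fix $w\in K$. We have $x=\kappa w+(1-\kappa)w'$ for some $w'\in K$ and $\kappa\in(0,1)$. Concavity and non-negativity give $\kappa\rho_w\le\rho_x$. Hence, for fixed $o\in K$, the function $\rho_w(\cdot,o)$ has zero derivative at every $x$, and so vanishes.

As $w$ was arbitrary, both $g_{xo}$ and $-g_{xo}$ equal their concave envelopes. Thus $P_x=g_{xo}$ is affine, and $c(x,y)=P_x(y)-P_y(y)$. ∎

## 7. Moment inequalities

We now apply Theorem 3.3 to costs that are invariant under translations. A function $s$ is *subadditive* if $s(a+b)\le s(a)+s(b)$ for all $a,b$.

**Theorem 7.1.** *Let $\phi\colon\mathbb R^n\to\mathbb R$ satisfy $\phi(0)=0$. The following conditions are equivalent:*

i) *the cost $\phi(y-x)$ satisfies (MTI);*

ii) *$\mathbb E\,\phi(M_N)\le\sum_{k=1}^N\mathbb E\,\phi(M_k-M_{k-1})$ for every martingale of simple random vectors with $M_0=0$;*

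iii) *$\phi$ is the sum of a quadratic form and a subadditive function.*

*Suppose in addition that for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\phi(x)\ge-\varepsilon|x|^3-C_\varepsilon$ for all $x$. Then these conditions are also equivalent to*

iv) *$\mathbb E\,\phi(X+Y)\le\mathbb E\,\phi(X)+\mathbb E\,\phi(Y)$ for all independent, simple, centred $X,Y$.*

*Proof.* Orthogonality of martingale increments shows that iii) implies ii). Clearly ii) implies iv).

Condition i) says that $\mathbb E\,\phi(a+Y)\le\phi(a)+\mathbb E\,\phi(Y)$ for all $a$ and all simple centred $Y$. This is trivial for $a=0$. For $a\ne0$ it follows from ii), applied to the martingale that first moves to $\pm a$ and then makes the step $Y$ only if it is at $a$.

Assume i). By the proof of Theorem 3.3, with $x=-a$ and $y=0$, there is a vector $T(a)$ such that
$$
R(a,v)=\phi(a+v)-\phi(a)-\phi(v)-\langle T(a),v\rangle
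$$
is non-positive and bounded in $v$. A direct computation gives
$$
R(a+b,v)=R(a,v+b)+R(b,v)-R(a,b)+\langle T(a)+T(b)-T(a+b),v\rangle.
$$
Boundedness in $v$ shows that $T$ is additive. Since $R\le0$, it follows that $r(a)=\sup_v|R(a,v)|$ is subadditive. For positive integers $k$ we therefore have
$$
k^2\,|\langle T(a),v\rangle-\langle T(v),a\rangle|=|R(ka,kv)-R(kv,ka)|\le k\,(r(a)+r(v)).
$$
So $\langle T(a),v\rangle$ is symmetric, hence bilinear. The inequality $R\le0$ now says that $\phi(a)-\frac12\langle T(a),a\rangle$ is subadditive. This is iii).

Finally, assume iv) and the growth condition. Fix a simple centred $Y$, and let $b=\mathbb E\,\phi(Y)$. The function $g(x)=\mathbb E\,\phi(x+Y)-\phi(x)-b$ satisfies $\hat g(0)=g(0)=0$. By Lemma 3.1 there is $a$ with $g\le\langle a,\cdot\rangle$. To prove i), it suffices to show that $a=0$.

Let $S_N$ be a sum of $N$ independent copies of $Y$. Iterating the bound on $g$ gives
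$$
\mathbb E\,\phi(x+S_N)\le\phi(x)+N\big(b+\langle a,x\rangle\big).
$$
Take $x=-ka$ and $N=k^2$, for a positive integer $k$. Then $\mathbb E|x+S_N|^3\le Ck^3$, with $C$ independent of $k$. Hence
$$
\phi(-ka)\ge|a|^2k^3-bk^2-\varepsilon Ck^3-C_\varepsilon.
$$
Suppose that $a\ne0$. Adding the assumed lower bound for $\phi(ka)$ and taking $\varepsilon$ small, we find $C'$ such that
$$
\phi(ka)+\phi(-ka)\ge\tfrac12|a|^2|k|^3-C'\quad\text{for all }k\in\mathbb Z.
$$
Let $S'_N$ be the simple symmetric random walk on $\mathbb Z$. Iterating iv) and using $\mathbb E|S_N'|^3\ge N^{3/2}$, we obtain
$$
N\big(\phi(a)+\phi(-a)\big)\ge2\,\mathbb E\,\phi(S'_Na)\ge\tfrac12|a|^2N^{3/2}-C'.
$$
This is false for large $N$. ∎

**Remark 7.2.** The growth condition cannot be relaxed to $\phi(x)\ge-|x|^3$. On $\mathbb R$, the function $\phi(x)=x^3$ satisfies iv) with equality, but it does not satisfy iii).

## 8. Uniform convexity and uniform smoothness

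Let $c$ be a cost on an open convex set $K$. A *$c$-jet* on a non-empty set $E\subset K$ is a pair $f\colon E\to\mathbb R$, $\xi\colon E\to\mathbb R^n$ such that
$$
f(y)\ge f(x)+\langle\xi(x),y-x\rangle-c(x,y)\quad\text{for all }x,y\in E.
$$
For $c(x,y)=-\sigma(\|y-x\|)$ this is $\sigma$-uniform convexity of $f$, in the sense of [7]. For $c(x,y)=\sigma(\|y-x\|)$ it is $\sigma$-uniform smoothness of $-f$. We say that $c$ has the *extension property* if every $c$-jet on a finite set extends to a $c$-jet on $K$.

**Theorem 8.1.** *A cost on an open convex set has the extension property if and only if it satisfies (MTI).*

*Proof.* Assume (MTI), and let $(f,\xi)$ be a jet on a finite set $E$. As in McShane's formula [13], put
$$
\bar f(y)=\max_{x\in E}\big(f(x)+\langle\xi(x),y-x\rangle-c(x,y)\big).
$$
Then $\bar f=f$ on $E$, and the jet inequalities based at points of $E$ hold. For $y\notin E$ choose a maximiser $x$ and put $\xi(y)=\xi(x)-\gamma_{xy}$. By (3.1), for all $z\in K$,
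$$
\bar f(z)\ge f(x)+\langle\xi(x),z-x\rangle-c(x,z)\ge\bar f(y)+\langle\xi(y),z-y\rangle-c(y,z).
$$

Conversely, assume the extension property and fix $x\in K$. We claim that for every finite set $E\ni x$ and every $y\in K$ there is a vector $\xi(y)$ such that
$$
-c(x,z)\ge-c(x,y)+\langle\xi(y),z-y\rangle-c(y,z)\quad\text{for all }z\in E.\tag{8.1}
$$
Taking expectations in $z$ then gives (MTI).

We argue by induction on the size of $E$. For $y=x$, take $\xi(x)=0$. For $y\in E\setminus\{x\}$, apply the inductive hypothesis to $E\setminus\{y\}$; the inequality for $z=y$ is trivial. Thus $(-c(x,\cdot),\xi)$ is a jet on $E$.

Let $(f,\xi)$ be its extension to $K$. The jet inequality based at $x$ gives $f(y)\ge-c(x,y)$ for every $y\in K$. The jet inequality based at $y$ then gives (8.1). ∎

**Corollary 8.2.**

i) *Let $\Delta\ge0$ be a continuous cost on an open convex set. Then $-\Delta$ has the extension property if and only if $\Delta(x,y)=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle$ for a convex $C^1$ function $\Phi$.*

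ii) *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and let $\sigma\colon[0,\infty)\to[0,\infty)$ satisfy $\sigma(0)=0$. Then $\sigma$-uniform smoothness has the extension property on $\mathbb R^n$ if and only if*
$$
\sigma(\|x\|)=\alpha\|x\|^2+s(x),
$$
*where $s$ is subadditive, $\alpha\ge0$, and $\alpha=0$ unless the norm is induced by an inner product. For $\sigma$-uniform convexity the same statement holds with $s=0$.*

*Proof.* Sufficiency follows from Theorem 8.1 in both parts.

For necessity in i), Theorems 8.1 and 6.1 show that $\Delta$ is null. So $\Delta(x,y)=\Phi(y)-\Phi(x)-\langle\gamma(x),y-x\rangle$, with $\gamma$ continuous by (3.2). Since $\Delta\ge0$, the function $\Phi$ is convex and $\gamma$ is a continuous selection of its subdifferential. Thus $\Phi$ is $C^1$ and $\gamma=\nabla\Phi$.

In ii), Theorem 7.1 gives $\pm\sigma(\|x\|)=Q(x)+s(x)$, with $Q$ quadratic and $s$ subadditive. For positive integers $k$ we have $-ks(-x)\le s(kx)\le ks(x)$. Hence $Q(x)=\lim_k\pm\sigma(k\|x\|)/k^2$ depends only on $\|x\|$. So $Q=\pm\alpha\|\cdot\|^2$ with $\alpha\ge0$. If $\alpha>0$, the squared norm is a quadratic form.

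In the case of convexity, $s=\alpha\|\cdot\|^2-\sigma(\|\cdot\|)$ is even and subadditive, hence non-negative. Also $s(x)\le ks(x/k)\le\alpha\|x\|^2/k$ for all $k$. Thus $s=0$. ∎

## 9. Brownian transport

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a non-empty connected open set. For a Brownian motion $W$ started in $\Omega$, call a stopping time *admissible* if it does not exceed the exit time from some compact subset of $\Omega$. A continuous cost on $\Omega$ satisfies the *Brownian triangle inequality* if
$$
\mathbb E\,c(x,W_\tau)\le c(x,y)+\mathbb E\,c(y,W_\tau)
$$
whenever $x,y\in\Omega$, $W_0=y$ and $\tau$ is admissible.

**Theorem 9.1.** *The following conditions are equivalent:*

i) *every continuous cost on $\Omega$ that satisfies the Brownian triangle inequality has the form $d(x,y)+h_x(y)-h_x(x)$, with $d$ a signed distance and each $h_x$ harmonic;*

ii) *$n=2$ and $\mathbb R^2\setminus\Omega$ is polar.*

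*Proof.* Let $\mathcal S$ be the cone of superharmonic functions on $\Omega$. Then $\mathcal H$ consists of the harmonic functions. The $\mathcal S$-triangle inequality implies the Brownian one, by optional stopping.

For the converse we use the usual construction of the least superharmonic majorant. Fix $x,y$. List the open balls with rational centre and radius and with closure in $\Omega$, each infinitely often. Let $H_k$ replace a continuous function, inside the $k$-th ball, by the Poisson integral of its boundary values. Put
$$
g_0=g_{xy},\qquad g_k=\max\{g_{k-1},H_kg_{k-1}\}.
$$
These functions are continuous and increase with $k$.

Let $W_0=y$ and let $\tau$ be admissible. On the event $H_kg_{k-1}(W_\tau)>g_{k-1}(W_\tau)$, let the motion continue until it leaves the $k$-th ball. This gives an admissible time $\tau'$. By the strong Markov property, $\mathbb E\,g_k(W_\tau)=\mathbb E\,g_{k-1}(W_{\tau'})$. By induction, $\mathbb E\,g_k(W_\tau)\le c(x,y)$ for all $k$ and all admissible $\tau$.

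Hence $s=\sup_kg_k$ is lower semi-continuous, $s\ge g_{xy}$ and $s(y)=c(x,y)$. In every listed ball, $s$ majorises the Poisson integral of each $g_k$. Approximating an arbitrary ball by listed ones and then letting $k\to\infty$, we see that $s$ has the super-mean-value property. So $s\in\mathcal S$, and the two inequalities are equivalent.

By Myrberg's theorem [2, Theorem 5.3.8], a planar domain with polar complement carries no non-constant non-negative superharmonic function. Every other planar domain has a Green function, as does every domain in $\mathbb R^n$ for $n\ge3$.

In the first case Theorem 2.1 i) applies. In the other cases a truncated Green function is continuous, non-negative, superharmonic and non-constant. Since a harmonic function on $\Omega$ with a local maximum is constant, Theorem 2.1 ii) applies. ∎
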